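# What Does a Stable Central Path Cost in Linear Optimization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal interior point methods can reuse a factorization while their iterates stay close in Euclidean distance. We ask whether the barrier can be chosen so that the entire central path moves little, and we determine, up to logarithmic factors, the barrier parameter that this requires. Every linear program with $n$ variables and a bounded feasible region has a self-concordant barrier with parameter $O(n^2\log^2 n)$ whose central path has length $O(n^2)$ times the diameter. Conversely, for $n\le\nu\ll n^2$ there is a non-degenerate program on which *every* barrier with parameter $\nu$ has a central path of length at least $2^{\Omega(n^2/\nu)}/n$ times the diameter. If only moves larger than a fraction $\theta$ of the diameter are counted, the threshold becomes $\tilde\Theta(n\min\{1/\theta,n\})$. We also give an explicit primal method that makes at most $4/\theta^2$ such moves.

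## 1 Introduction

Our object is the linear program (LP)

$$\text{(P)}\qquad \text{minimize } \langle c,x\rangle\quad\text{subject to}\quad Ax=b,\quad x\ge 0,$$

where $A\in\mathbb R^{m\times n}$. Its feasible region $\mathcal F_p$ has dimension $d=n-m$ and Euclidean diameter $D$.

Interior point methods (IPMs) are usually analyzed in the local norm of a barrier. Gao, Liu, Ye and Udell [1] gave a reason to use the Euclidean norm as well. Their primal IPM stores a factorization of the normal matrix $AX^2A^\top$ and renews it only when the iterate has moved a prescribed distance. On non-degenerate programs they prove that the movement dies out after a number of iterations that depends on the data. They also report programs whose iterates oscillate while the objective value converges.

Their method uses the logarithmic barrier, but a primal method can use any self-concordant barrier. This raises a question:

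> *Can the barrier be chosen so that the central path is stable from beginning to end, and how large must its parameter be?*

It can, and in the worst case the parameter must grow from $n$ to about $n^2$.

**Contributions.**

- We prove a lower bound that holds for all barriers at once. On one non-degenerate LP, every barrier with parameter $\nu$ has a central path of length at least $2^{\Omega(n^2/\nu)}D/n$ (**Theorem 3.1**). This is superpolynomial for $\nu=o(n^2/\log n)$.
- We prove a matching upper bound. Every LP with a bounded feasible region has a barrier with parameter $O(nd\log^2n)$ whose central path has length $O(nd)D$ (**Theorem 3.2**). The main tool turns a prescribed curve, after smoothing, into an exact central path.
- We find the corresponding threshold, $\tilde\Theta(n\min\{1/\theta,n\})$, for the refactorization test of [1] with tolerance $\theta D$ (**Corollary 3.1**).
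- The barriers attaining these thresholds depend on the objective and are existence results. We complement them with an explicit method whose barrier is independent of the objective. It triggers the test at most $4/\theta^2$ times, whatever the data or the accuracy (**Theorem 4.1**).

### 1.1 Related Work

**Ill-behaved central paths.** Deza, Nematollahi and Terlaky [10] lead the logarithmic central path past all vertices of a Klee–Minty cube, using exponentially many redundant constraints. Allamigeon, Benchimol, Gaubert and Joswig [2] obtain exponential total curvature with linearly many constraints. Paths of infinite variation are known for specially built nonlinear programs and penalties [7, 11].

**Results for all barriers.** The closest work is by Allamigeon, Gaubert and Vandame [4]. They show that path following can need exponentially many steps for every self-concordant barrier; see also [3, 19]. These arguments use the fact that the central paths of two barriers agree coordinatewise, up to factors polynomial in the parameters. Such factors can conceal moves across the whole feasible region, so they do not determine length. Our results show that length, unlike the number of segments, can drop from exponential to polynomial when one polynomial parameter is replaced by another.

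**Tools.** Our hard instance compresses a polygon in the manner of Ben-Tal and Nemirovski [6]. Lemma 3.4 adapts the centroid arguments used for chasing nested convex bodies [5, 9], with an added depth requirement. Section 4 uses a barrier augmented by a quadratic, as in Nesterov and Vial [18], and a length estimate of Nesterov and Nemirovski [17].

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean norm, $X$ for $\operatorname{diag}(x)$, and $\mathcal F_p^0$ for $\{x\in\mathcal F_p:x>0\}$. Vector inequalities are coordinatewise, and superscripts index sequences of points. The letter $C$ and the symbols $O,\Omega$ hide absolute constants. The symbol $\tilde\Theta$ also hides powers of $\log n$.

## 2 Barriers and Stability of the Central Path

### 2.1 Self-concordant Barriers

We make one standing assumption.

**A1:** $\mathcal F_p$ is bounded, $\mathcal F_p^0$ is nonempty, $A$ has rank $m$, and the objective is not constant on $\mathcal F_p$.

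**Definition 1** (Barrier [16]). Let $F$ be a convex $C^3$ function on $\mathcal F_p^0$ that tends to infinity at the relative boundary. Put $\|h\|_x^2=F''(x)[h,h]$. We call $F$ a *$\nu$-barrier* if

$$|F'''(x)[h,h,h]|\le2\|h\|_x^3,\qquad |F'(x)[h]|\le\sqrt\nu\,\|h\|_x\qquad(x\in\mathcal F_p^0,\ h\in\ker A).$$

The central path of $F$ is $x(t)=\arg\min\{t\langle c,x\rangle+F(x)\}$ for $t\ge0$. Each central point minimizes $F$ on its own level set of the objective. We write $\|\cdot\|_x^*$ for the dual norm on $\ker A$, and $\delta(x,t)=\|tc+F'(x)\|_x^*$ for the Newton decrement.

### 2.2 Two Measures of Movement

**Definition 2** (Length and jump count). For a curve or sequence in $\mathcal F_p$, let $\mathrm{Len}$ be its Euclidean length divided by $D$. For $\theta\in(0,1]$, let $N_\theta$ be the largest $N$ such that it passes in order through points $y^0,\dots,y^N$ with $\|y^i-y^{i-1}\|\ge\theta D$ for all $i$.

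Clearly $N_\theta\le \mathrm{Len}/\theta$. The *refactorization test* of [1, Algorithm 2] stores a point $\bar x$, initially the first iterate. It *fires* at an iterate $x$ if $\|x-\bar x\|\ge\theta D$, and then resets $\bar x=x$. It therefore fires at most $N_\theta$ times.

**Definition 3** (Tracking). Let $\gamma\in(0,1]$. A feasible sequence $(x^i)$ *$\gamma$-tracks* the central path if $x^{i(t)}\ge\gamma\,x(t)$ for all $t\geq0$, for some nondecreasing index function $i(t)$.

A short-step method started near $x(0)$ tracks its path with a constant $\gamma$, because Dikin ellipsoids are feasible.

## 3 The Barrier Parameter of a Stable Path

We first prove that small parameters force movement, and then construct barriers that avoid it. All proofs are in **Appendix A**.

### 3.1 Small Parameters Force Long Paths

Repeating a constraint moves the logarithmic central path, but it leaves the polytope unchanged. To move the path of an arbitrary barrier, we repeat a *variable*. Barriers are affinely invariant, so here we describe polytopes by inequalities.

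**Lemma 3.1** (Pressure of a cube). *Let $F$ be a $\nu$-barrier on a full-dimensional polytope with coordinates $(v,h)$, where $h\in\mathbb R^W$. Let the objective depend only on $v$. Suppose that one of its level sets has the form*

$$S=\{(v,h): v\in V,\ \ 0\le h_a\le u(v)\ \text{ for } a=1,\dots,W\},\tag{1}$$

*with $u$ affine. Then a central point $x\in S$ satisfies $u(x)\ge\frac{W}{8\nu+W}\max_Su$.*

**Example 3.1.** Take $S=\{(z,h):0\le h_a\le z\le1\}$ with the logarithmic barrier, and give the constraint $z\le1$ weight $\omega\ge1$. Then $\nu=2W+\omega$, and the center has $z=2W/\nu$. So the lemma is tight up to a constant.

Next we apply this pressure to the coordinates of a simplex, one after another, for exponentially many rounds.

**Lemma 3.2** (Rotating pressure). *Let $k\ge2$ and $r\ge1$ be integers, let $W=kr$, and let $G\ge1$. There are a full-dimensional polytope defined by at most $13kr$ inequalities, a linear objective $g\ge0$ with maximum $G$, and levels $1>g_1>\dots>g_{k2^r}>\min g$ with the following properties.*

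1. *The minimizer of $g$ is unique and non-degenerate.*
2. *Among the slacks are $z_1,\dots,z_k$, and they sum to one.*
3. *Each level set $S=\{g=g_\ell\}$ has the form (1). On it, $z_i\ge u/\max_Su-1/k$ for $i\equiv\ell\pmod k$.*

When $\nu\ll kW$, each $z_i$ must in turn exceed $3/k$. No single point of the simplex comes close to meeting all these demands, so the path moves in every round.

**Theorem 3.1.** *Let $k,n$ be integers with $1000\le k\le n/13$, and let $r=\lfloor n/(13k)\rfloor$. There is an LP satisfying **A1**, with at most $n$ variables and a unique non-degenerate optimum, for which the following hold.*

1. *The central path of every $\nu$-barrier with $\nu\le kn/1000$ has $N_{1/k}\ge2^r$ and $\mathrm{Len}\ge2^r/k$.*
2. *Suppose $\max\{\nu,n\}\le\gamma kn/1000$ and $\theta\le1/k$. Then the test fires at least $2^r$ times on every sequence that $\gamma$-tracks the central path of a $\nu$-barrier.*

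A constant $k$ gives length $2^{\Omega(n)}$ simultaneously for the logarithmic, universal [14] and entropic [8] barriers. A polylogarithmic $k$ covers the Lee–Sidford barrier [13].

*Remark 1.* All variables of this LP lie in $[0,1]$, where the thresholded scaled distance of [1] dominates the Euclidean distance. Part 2 therefore holds for the test in [1, Algorithm 3] too. As in [2, 4], the coefficients have exponentially many digits. Each round takes $O(k\log k)$ digits of accuracy.

### 3.2 Deep Curves Are Central Paths

For the upper bounds, shift and scale the objective to an affine function $g$ with range $[0,2]$ on $\mathcal F_p$. Write $S_\lambda=\{x\in\mathcal F_p:g(x)=\lambda\}$.

**Definition 4** (Eccentricity). The eccentricity of $y\in\mathcal F_p^0$ is $\max\{\sum_jx_j/y_j: x\in S_{g(y)}\}$.

The eccentricity is at least $n$, with equality at the analytic center $a(\lambda)$ of $S_\lambda$. For $0<\lambda\le1$ and $0<\eta\le1$, it follows that

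$$\text{every } y\in\eta\,a(\lambda)+(1-\eta)S_\lambda\ \text{ has eccentricity at most } n/\eta.\tag{2}$$

The next lemma converts eccentricity into a barrier parameter with only a logarithmic loss.

**Lemma 3.3** (Realization). *Let $y:(0,1]\to\mathcal F_p^0$ be continuous, with $y(\lambda)\in S_\lambda$ of eccentricity at most $\Lambda$. Define*

$$\zeta(\tau)=\frac12\int_{\mathbb R}y\big(\min\{e^{\tau+s},1\}\big)\operatorname{sech}^2 s\,ds.\tag{3}$$

*There is a $\nu$-barrier with $\nu=O(\Lambda\log^2\Lambda)$ whose central path is an arc of length $O(\sqrt\nu D)$, followed by an arc of $\zeta$ traversed with $\tau$ decreasing.*

The barrier is a constant multiple of

$$F(x)=\sum_{j=1}^n\Big(\frac{x_j}{\xi_j(g(x))}-1\Big)\log\frac{x_j}{\xi_j(g(x))}-K\log g(x),\tag{4}$$

where $\xi$ is a reparametrization of $\zeta$. The function $(v-1)\log v$ is smallest at $v=1$, and it acts like $-\log v$ near zero. For large $v$ it acts like $v\log v$, which supplies the curvature needed to absorb the dependence of $\xi$ on $x$.

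### 3.3 Short Deep Curves

It remains to find a curve of the form (2) that moves little. We need it to stay almost still while the analytic centers oscillate.

**Lemma 3.4** (Chasing with depth). *Let $Q_1\supseteq\dots\supseteq Q_N$ be nonempty compact convex sets in a ball of radius $D$ in $\mathbb R^d$. Let $a^i\in Q_i$ and $\eta=1/(4d)$. There are points $y^i\in\eta a^i+(1-\eta)Q_i$ with*

$$\sum_i\|y^{i+1}-y^i\|\le\big(2+14d\log(N+1)\big)D.$$

Only the levels of vertices need to be considered, so $\log N=O(n)$.

**Theorem 3.2.** *Under **A1**, there is a $\nu$-barrier with $\nu=O(nd\log^2n)$ whose central path has $\mathrm{Len}=O(nd)$.*

If small oscillations are tolerated, a smaller parameter suffices.

**Theorem 3.3.** *Under **A1**, for each $\theta\in(0,1]$ there is a $\nu$-barrier with $\nu=O\big(\frac n\theta\log^2\frac n\theta\big)$ whose central path has $N_\theta=O(\sqrt\nu/\theta+1/\theta^2)$.*

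### 3.4 Combining the Two Bounds

**Corollary 3.1.** *Let $n$ be sufficiently large, let $\theta\le10^{-3}$, and put $\nu^\star=n\min\{1/\theta,n\}$.*

1. *Every LP with $n$ variables satisfying **A1** has an $O(\nu^\star\log^2n)$-barrier whose central path has $N_\theta=O(n^2/\theta)$.*
2. *On some LP with at most $n$ variables, every barrier with parameter at most $\nu^\star/(2000\log^2n)$ has a central path with $N_\theta\ge n^{\Omega(\log n)}$.*

Part 1 follows from Theorem 3.3 if $\theta\ge1/n$, and from Theorem 3.2 otherwise. Part 2 is Theorem 3.1 with $k=\lfloor\min\{1/\theta,n/\log^2n\}\rfloor$.

Thus, when $1/\theta$ is at most polynomial in $n$, a polynomial jump count costs a parameter $\tilde\Theta(\nu^\star)$. By Theorems 3.1 and 3.2, polynomial length costs $\tilde\Theta(n^2)$.

## 4 An Explicit Stable Primal Method

Constructing (4) requires knowing the optimal value and the level sets. At a fixed tolerance, a larger parameter buys an explicit alternative.

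Let $x^0$ be an approximate analytic center of $\mathcal F_p$, with Newton decrement at most $1/9$ for the logarithmic barrier. Define

$$F_\theta(x)=-\sum_j\log x_j+\frac K2\|x-x^0\|^2,\qquad K=\frac{64n}{(\theta D)^2}.$$

This requires only the absolute tolerance $\theta D$. We follow the central path of $F_\theta$ with the standard adaptive scheme [15, Section 4.2].

> **Algorithm 1: Anchored primal interior point method**
>
> **input** $x^0$, tolerance $\theta D$, and $t_0=0$
>
> **for** $i=0,1,\dots$
>
> 1. **update** $t_{i+1}=t_i+5/(36\|c\|^*_{x^i})$
> 2. **compute** $x^{i+1}$ by one Newton step from $x^i$ for $t_{i+1}\langle c,x\rangle+F_\theta(x)$ subject to $Ax=b$

Its normal matrix $A(X^{-2}+KI)^{-1}A^\top$ has the usual sparsity pattern.

**Theorem 4.1.** *Assume **A1**. The entire sequence generated by Algorithm 1 has $N_\theta\le4/\theta^2$. Let $\Delta$ be the range of the objective on $\mathcal F_p$, let $\varepsilon\in(0,1)$, and put $T=\log\frac n{\theta\varepsilon}$. The optimality gap is at most $\varepsilon\Delta$ after*

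$$O\big(\sqrt n\,T+\sqrt{nT}/\theta\big)$$

*iterations.*

The parameter of $F_\theta$ is $O(n/\theta^2)$, yet the leading term as $\varepsilon\to0$ remains $\sqrt n\log(1/\varepsilon)$. The theorem bounds how often the test fires. It does not bound the number of conjugate gradient steps between firings, which also depends on the smallest eigenvalue of the normal matrix.

## 5 Conclusions

A central path of polynomial length always exists with barrier parameter about $n^2$, and in general it does not exist with a substantially smaller one. At relative tolerance $\theta\ge1/n$, the threshold is about $n/\theta$.

Two questions remain open. We do not know whether the exponent $n^2/\nu$ in the lower bound is sharp for all $n\ll\nu\ll n^2$. Nor do we know whether a single barrier with polynomial parameter can give polynomial length for all objectives on a given polytope.

# Appendix

**Structure of the appendix.** Section A collects standard facts and proves the results of Section 3 in order. Section B analyzes Algorithm 1.

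## A Proof of Results in Section 3

### A.1 Auxiliary Results

**Lemma A.1** ([15, Chapter 4], [16, Chapter 2]). *Let $F$ be a $\nu$-barrier, let $x\in\mathcal F_p^0$, and let $y\in\mathcal F_p$.*

- **(a)** *If $h\in\ker A$ and $\|h\|_x\le1$, then $x+h\in\mathcal F_p$. If $\|h\|_x=\rho<1$, then $\|c\|^*_{x+h}\ge(1-\rho)\|c\|_x^*$.*
- **(b)** *$F((1-s)x+sy)\le F(x)-\nu\log(1-s)$ for $0\le s<1$.*
- **(c)** *$\|y-x(0)\|_{x(0)}\le3\nu$.*
- **(d)** *The optimality gap of $x(t)$ is at most $\nu/t$. If $\delta(x,t)\le1/9$, the gap of $x$ is at most $2\nu/t$.*
- **(e)** *If $\delta=\delta(x,t)<1$, then $\|x-x(t)\|_x\le\delta/(1-\delta)$, and a Newton step leaves a decrement of at most $\delta^2/(1-\delta)^2$.*

Put $\sigma(t)=\|c\|^*_{x(t)}$. Differentiating the optimality condition of $x(t)$ gives

$$\|\dot x(t)\|_{x(t)}=\sigma(t),\qquad\frac d{dt}\langle c,x(t)\rangle=-\sigma(t)^2,\qquad\frac d{dt}F(x(t))=t\sigma(t)^2.\tag{5}$$

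**Lemma A.2** (Grünbaum [12]). *A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.*

### A.2 Proof of Lemma 3.1

Let $U=\max_Su$, attained at $\bar v$, and let $s=u(x)/U$. Since $x$ is interior, $s>0$. We may assume $s<1$. For $\alpha\in[0,1]^W$, define

$$x^\alpha=(1-s)x+s(\bar v,U\alpha),\qquad f(\alpha)=F(x^\alpha).$$

Each $x^\alpha$ is an interior point of the polytope and lies in $S$. Moreover $u(x^\alpha)=(2-s)u(x)\le2u(x)$.

At $x^\alpha$, one of the two slacks $h_a$ and $u-h_a$ is therefore at most $u(x)$. By Lemma A.1(a), the unit vector $e_a$ along $h_a$ has $\|e_a\|_{x^\alpha}\ge1/u(x)$. Since $\partial x^\alpha/\partial\alpha_a=u(x)e_a$, we obtain $\partial^2f/\partial\alpha_a^2\ge1$.

A function with $\phi''\ge1$ on $[0,1]$ satisfies $\frac12(\phi(0)+\phi(1))\ge\phi(\frac12)+\frac18$. Applying this in each coordinate gives

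$$2^{-W}\sum_{\alpha\in\{0,1\}^W}f(\alpha)\ \ge\ f(\tfrac12,\dots,\tfrac12)+\frac W8\ \ge\ F(x)+\frac W8,$$

where the last step uses that $x$ minimizes $F$ on $S$. On the other hand, Lemma A.1(b) gives $f(\alpha)\le F(x)+\nu s/(1-s)$ for all $\alpha$. Hence $s/(1-s)\ge W/(8\nu)$, which is the claim. ∎

### A.3 Proof of Lemma 3.2

**Construction.** Let $\beta=4k^4$. Let $z$ range over the standard simplex in $\mathbb R^k$, and let $0\le g\le G$. For $i=1,\dots,k$, define the linear forms

$$L_i(s)=\beta^{-s}z_i+\beta^sg,\qquad p_{i,0}=L_i(i),\qquad q_{i,0}=L_i(i+k2^r).$$

Introduce variables $p_{i,1},\dots,p_{i,r+1}$, and define further linear forms by

$$q_{i,j}=\frac{p_{i,j-1}+q_{i,j-1}}{\beta^{k2^{r-j}}+\beta^{-k2^{r-j}}}\qquad(1\le j\le r).$$

Impose the constraints

$$p_{i,j}\le p_{i,j-1},\quad p_{i,j}\le q_{i,j-1}\quad(1\le j\le r+1),\qquad p_{i,r+1}\ge0.$$

Finally, put $u=\sum_ip_{i,r+1}$ and add variables $h_1,\dots,h_W$ with $0\le h_a\le u$.

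The resulting set is bounded. It has strictly feasible points for every $z>0$ and $0<g<G$. Its dimension is $d=k(r+2)+W$, and its level sets have the form (1).

**What one block computes.** For fixed $(z,g)$, we claim that

$$\max p_{i,r+1}=\min\{L_i(s): s=i,\ i+k,\ \dots,\ i+k2^r\}.\tag{6}$$

All upper bounds are nondecreasing in the earlier variables. So the maximum is attained by taking $p_{i,j}=\min\{p_{i,j-1},q_{i,j-1}\}$ throughout. By continuity we may assume $z_i,g>0$. Then $L_i(s)$ is a positive multiple of $\cosh((s-s^\star)\log\beta)$ for some $s^\star$.

We show by induction that $p_{i,j}$ and $q_{i,j}$ are the values of $L_i$ at the ends of a grid interval of length $k2^{r-j}$, and that this interval contains the minimizer of $L_i$ on $[i,i+k2^r]$. This is true for $j=0$. The identity

$$L_i(s-w)+L_i(s+w)=(\beta^w+\beta^{-w})L_i(s)$$

shows that $q_{i,j}$ is the value at the midpoint of the previous interval. The number $p_{i,j}$ is the value at the endpoint nearer to $s^\star$, and the half adjacent to that endpoint contains the minimizer. This completes the induction. At $j=r$ the endpoints are adjacent grid points, and (6) follows.

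**The levels.** Put $g_\ell=\beta^{-2\ell-k+1/2}$ for $1\le\ell\le k2^r$. On this level, for every block $i'$,

$$\beta^\ell L_{i'}(\ell+s)=\beta^{-s}z_{i'}+\beta^{s-k+1/2}.\tag{7}$$

Let $i\equiv\ell\pmod k$. The integers $\ell,\dots,\ell+k-1$ contain one grid point of each block. Summing the corresponding bounds from (6) gives

$$\beta^\ell u\le z_i+\beta^{-1}+k\beta^{-1/2}\le z_i+1/k.$$

If $z_i=1$, then (7) for block $i$ is at least one whenever $s\le0$ or $s\ge k$. This covers all grid points of that block, so $\max u\ge\beta^{-\ell}$ on this level. The two estimates prove property 3.

**Non-degeneracy.** Choose an interior point $x^\star$ with $g(x^\star)<g_{k2^r}$. Choose linear forms $f_1,\dots,f_d$ that sum to zero and, together with $g$, span the dual space. Add the $d$ constraints

$$g(x)-g(x^\star)\ge\epsilon f_a(x-x^\star)\qquad(a=1,\dots,d).$$

For small $\epsilon>0$, they remove no point with $g\ge g_{k2^r}$. Their normals are independent, and their slacks sum to $d\,(g(x)-g(x^\star))$. So $x^\star$ is the unique minimizer, and exactly these $d$ constraints are active there.

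The total number of inequalities is

$$k+2+k(2r+3)+2W+d=6kr+6k+2\le13kr.\qquad∎$$

### A.4 Proof of Theorem 3.1

Apply Lemma 3.2 with $G=kn$, and pass to standard form by using the slacks as variables. Scale every slack other than $z_1,\dots,z_k$ so that it is at most $n^{-1/2}$. Then all variables lie in $[0,1]$ and $D\le2$. Also $n/26\le W\le n$.

Replace $\nu$ by $\max\{\nu,n\}$, and take $\gamma=1$ for part 1. In both parts we then have $W\le\nu\le\gamma kn/1000$.

Since $g\ge0$, Lemma A.1(a) and (c) give $G\le(1+3\nu)\,g(x(0))$. Hence $g(x(0))>1$. By (5) and Lemma A.1(d), the path crosses the levels $g_1,g_2,\dots,g_{k2^r}$ in order.

At the crossing of level $g_\ell$, Lemma 3.1 gives

$$\frac u{\max u}\ge\frac W{9\nu}\ge\frac{1000}{234\,\gamma k}\ge\frac4{\gamma k}.$$

Let $y^\ell$ be the iterate that tracks this crossing. By property 3,

$$z_i(y^\ell)\ge\gamma\Big(\frac4{\gamma k}-\frac1k\Big)\ge\frac3k\qquad\text{for } i\equiv\ell\pmod k.\tag{8}$$

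Split the levels into $2^r$ rounds of $k$ consecutive levels. Fix a round, and let $\bar x$ be the stored point just after its first iterate $y^\ell$ has been processed. Suppose that the test does not fire again up to and including the last iterate of the round. Then all $k$ points $y^\ell$ of the round are at distance less than $\theta D\le2/k$ from $\bar x$.

However, $z_i(\bar x)\le1/k$ for some $i$, and this contradicts (8). So the test fires in each of $2^r$ disjoint index ranges, which proves part 2.

For part 1, apply the same argument to the finite sequence of crossings, with $\theta=1/k$. ∎

### A.5 Proof of Lemma 3.3

**Step 1: the smoothed curve.** The density $\kappa=\frac12\operatorname{sech}^2$ satisfies $|\kappa^{(l)}|\le C\kappa$ for $l\le3$. Write (3) as a convolution and differentiate the kernel. Since $y>0$, we get $|\zeta_j^{(l)}|\le C\zeta_j$. So the first three derivatives of $\log\zeta_j$ are bounded by $C$.

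The function

$$\Gamma(\tau)=g(\zeta(\tau))=\int\kappa(s)\min\{e^{\tau+s},1\}\,ds$$

does not depend on the LP. It too satisfies $|\Gamma^{(l)}|\le C\Gamma$ for $l\le3$. For $\tau\le0$,

$$e^\tau\int_{-\infty}^0\kappa(s)e^sds\ \le\ \Gamma'(\tau)\ \le\ \Gamma(\tau)\ \le\ e^\tau\int_{\mathbb R}\kappa(s)e^sds<\infty.$$

Put $\bar\lambda=\Gamma(0)$. Let $R$ be the inverse of $\log\Gamma$ on $(-\infty,\log\bar\lambda]$, extended up to $\log2$ by its cubic Taylor polynomial at the endpoint. The estimates above show that the first three derivatives of $R$ are bounded by $C$, and that $|R(s)-s|\le C$.

Define $\xi(\lambda)=\zeta(R(\log\lambda))$ for $0<\lambda\le2$. Then:

- $\xi(\lambda)\in S_\lambda$ for $\lambda\le\bar\lambda$;
- the first three derivatives of $\log\xi_j$ with respect to $\log\lambda$ are bounded by $C$.

**Step 2: smoothing preserves eccentricity.** We show that

$$\sum_jx_j/\xi_j(g(x))\le C\Lambda\qquad(x\in\mathcal F_p^0).\tag{9}$$

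Let $\lambda=g(x)$ and $\lambda'\in(0,1]$. Mixing $x$ with a minimizer or a maximizer of $g$ gives a point $x'\in S_{\lambda'}$ with $x'\ge\min\{\frac12,\lambda'/\lambda\}\,x$. Therefore

$$\sum_jx_j/y_j(\lambda')\le\Lambda\max\{2,\lambda/\lambda'\}.$$

Let $\tau=R(\log\lambda)$ and $\lambda'_s=\min\{e^{\tau+s},1\}$. For $s\in[0,1]$ we have $\lambda'_s\ge\lambda/C$. By (3), also $\xi(\lambda)\ge C^{-1}\int_0^1y(\lambda'_s)\,ds$. Jensen's inequality for the reciprocal now gives (9).

**Step 3: self-concordance.** Put $B=\log\Lambda\ge\log2$ and $K=C_1\Lambda B^2$, where $C_1$ is a large absolute constant. Set

$$v_j=x_j/\xi_j(g(x)),\qquad\alpha_j=\log v_j,\qquad\omega_j=1+v_j,\qquad\psi(\alpha)=\alpha(e^\alpha-1).$$

Then (4) reads $F=\sum_j\psi(\alpha_j)-K\log g$. By (9), $\sum_j\omega_j\le C\Lambda$ and $\alpha_j\le CB$. At $\alpha_j$,

$$\psi'=(\alpha_j+1)v_j-1,\qquad\psi''=(\alpha_j+2)v_j,\qquad\psi'''=(\alpha_j+3)v_j.$$

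Each is at most $CB\omega_j$ in absolute value, because $|\alpha|e^\alpha\le1$ for $\alpha\le0$. In two combinations the logarithm cancels:

$$\psi''-\psi'=\omega_j,\qquad\psi'''-3\psi''+2\psi'=-(v_j+2).\tag{10}$$

Fix $h\in\ker A$, and let $p_j=h_j/x_j$ and $q=g'[h]/g(x)$. By Step 1, the derivatives of $\alpha_j$ along $h$ are

$$\alpha_j'=p_j+O(|q|),\qquad\alpha_j''=-p_j^2+O(q^2),\qquad\alpha_j'''=2p_j^3+O(|q|^3).$$

By (10), the second derivative of $\psi(\alpha_j)$ is

$$\psi''\alpha_j'^2+\psi'\alpha_j''\ \ge\ \omega_jp_j^2-CB\omega_j\big(|p_jq|+q^2\big)\ \ge\ \tfrac12\omega_jp_j^2-CB^2\omega_jq^2.$$

The term $-K\log g$ contributes $Kq^2$. Put $E^2=\sum_j\omega_jp_j^2+Kq^2$. For $C_1$ large enough,

$$F''[h,h]\ge\tfrac12E^2.\tag{11}$$

Again by (10), the third derivative of $\psi(\alpha_j)$ satisfies

$$\big|\psi'''\alpha_j'^3+3\psi''\alpha_j'\alpha_j''+\psi'\alpha_j'''\big|\le2\omega_j|p_j|^3+CB|q|\,\omega_j(p_j^2+q^2).$$

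We have $|p_j|\le E$, $B|q|\le E$ and $q^2\sum_j\omega_j\le CE^2$. The term $-K\log g$ contributes at most $2K|q|^3\le CE^3$. Hence

$$|F'''[h,h,h]|\le CE^3.\tag{12}$$

Finally, Cauchy–Schwarz gives

$$|F'[h]|\le CB\sum_j\omega_j(|p_j|+|q|)+K|q|\le C\sqrt K\,E.\tag{13}$$

Now let $x$ approach a point of the relative boundary, and recall that $\psi\ge0$. If $g(x)\to0$, then $-K\log g\to\infty$. Otherwise some $v_j\to0$, and $\psi(\alpha_j)\to\infty$. In both cases $F\to\infty$. By (11)–(13), a constant multiple of $F$ is a $\nu$-barrier with $\nu=O(K)$.

**Step 4: the central path.** The function $\psi$ vanishes only at zero. So for $\lambda\le\bar\lambda$, the unique minimizer of $F$ on $S_\lambda$ is $\xi(\lambda)$. The part of the central path with $g\le\bar\lambda$ is therefore an arc of $\zeta$, traversed monotonically.

For the remaining part, use $g$ as the objective. By Lemma A.1(d), this part has $t\le\nu/\bar\lambda$. Lemma A.1(a) gives $\|h\|\le D\|h\|_x$. By (5), its length is at most

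$$D\int_0^{\nu/\bar\lambda}\sigma\,dt\le D\Big(\frac\nu{\bar\lambda}\int_0^\infty\sigma^2dt\Big)^{1/2}\le D\sqrt{2\nu/\bar\lambda}.\qquad∎$$

### A.6 Proof of Lemma 3.4

Let $Q_i^+$ be the closed $(D/N)$-neighborhood of $Q_i$. Put

$$E_i=\eta a^i+(1-\eta)Q_i^+\subseteq Q_i^+.$$

Then $\operatorname{vol}E_i=(1-\eta)^d\operatorname{vol}Q_i^+\ge\frac34\operatorname{vol}Q_i^+$.

Process the sets in order. Maintain an index $p$, initially $1$, and call the centroid of $Q_p^+$ the *anchor*. Suppose the anchor is not in $E_i$. Since $E_i$ is a convex subset of $Q_p^+$, separation and Lemma A.2 give

$$\operatorname{vol}Q_i^+\le\tfrac43(1-1/e)\operatorname{vol}Q_p^+\le0.85\operatorname{vol}Q_p^+.$$

In that case, reset $p=i$. The displayed inequality is impossible for $p=i$, so the new anchor lies in $E_i$.

Each $Q_i^+$ contains a ball of radius $D/N$ and lies in a ball of radius $D+D/N$. So there are at most $7d\log(N+1)$ resets.

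Since the current anchor lies in $E_i$, we can choose $y^i\in\eta a^i+(1-\eta)Q_i$ within $D/N$ of it. A step without a reset has length at most $2D/N$. A step with a reset has length at most $2D$. Summing proves the lemma. ∎

### A.7 Proof of Theorem 3.2

Let $1=\lambda_1>\dots>\lambda_N=0$ consist of $1$ and all values below $1$ that $g$ takes at vertices. Then $N\le2^n+1$.

Let $a^i$ be the analytic center of $S_{\lambda_i}$. For the optimal face $S_0$, omit the coordinates that vanish on it, and read $0/0$ as $0$. Then $\sum_jx_j/a^i_j\le n$ for all $x\in S_{\lambda_i}$.

Let $x^+$ maximize $g$, and define

$$Q_i=\frac{S_{\lambda_i}-x^+}{2-\lambda_i}\subseteq\ker A.$$

These sets lie in the ball of radius $D$. They are nested, because the segment from $x^+$ to a point of $S_{\lambda_{i+1}}$ meets $S_{\lambda_i}$ at a point with the same image.

Apply Lemma 3.4 to these sets and the images of the $a^i$. Map the resulting points $\hat y^i$ back:

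$$y^i=x^++(2-\lambda_i)\hat y^i\in\eta a^i+(1-\eta)S_{\lambda_i}.$$

Then $\|y^{i+1}-y^i\|\le2\|\hat y^{i+1}-\hat y^i\|+(\lambda_i-\lambda_{i+1})D$. So the piecewise linear curve $y(\lambda)$ with $y(\lambda_i)=y^i$ has length $O(nd)D$. It is strictly positive for $\lambda>0$.

To bound its eccentricity, let $\lambda=s\lambda_i+(1-s)\lambda_{i+1}>0$ with $s\in[0,1]$, and let $x\in S_\lambda$. No vertex lies strictly between the two levels. Hence $x=sx'+(1-s)x''$ for some $x'\in S_{\lambda_i}$ and $x''\in S_{\lambda_{i+1}}$, and

$$\sum_j\frac{x_j}{y_j(\lambda)}\le\sum_j\frac{x'_j}{y^i_j}+\sum_j\frac{x''_j}{y^{i+1}_j}\le\frac{2n}\eta=8nd.$$

Apply Lemma 3.3 with $\Lambda=8nd$. The curve $\zeta$ is an average of monotone reparametrizations of $y$, so it is no longer than $y$. The initial arc adds $O(\sqrt{nd}\log n)D=O(nd)D$. ∎

### A.8 Proof of Theorem 3.3

Let $x^+$ maximize $g$. For $0<\lambda\le1$, let $w(\lambda)$ be the projection of $x^+$ onto $\{x\in\mathcal F_p:g(x)\le\lambda\}$. This point is continuous in $\lambda$. It lies in $S_\lambda$, since otherwise it could be moved toward $x^+$.

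For $\lambda'<\lambda$, the projection inequality gives

$$\|w(\lambda')-w(\lambda)\|^2\le\|w(\lambda')-x^+\|^2-\|w(\lambda)-x^+\|^2.$$

So along any monotone sequence of levels, the squared increments of $w$ sum to at most $D^2$.

Put $\eta=\theta/2$ and $y=\eta a+(1-\eta)w$. By (2), Lemma 3.3 applies with $\Lambda=2n/\theta$. We have $\zeta=\eta\bar a+(1-\eta)\bar w$, where bars denote the averaging in (3). By Jensen's inequality, the squared increments of $\bar w$ also sum to at most $D^2$.

Every increment of $\eta\bar a$ has norm at most $\theta D/2$. So a jump of $\theta D$ in $\zeta$ requires a jump of at least $\theta D/2$ in $\bar w$, and there are at most $4/\theta^2$ of these. The initial arc and the passage between the two arcs add $O(\sqrt\nu/\theta)+1$ jumps. ∎

## B Proof of Theorem 4.1

**Proximity.** Adding a convex quadratic preserves self-concordance. By Cauchy–Schwarz, $F_\theta$ is a $\nu$-barrier with

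$$\nu=n+KD^2=n(1+64/\theta^2).$$

At $x^0$, the quadratic leaves the gradient unchanged and increases the Hessian. So $\delta(x^0,0)\le1/9$.

If $\delta(x^i,t_i)\le1/9$, then $\delta(x^i,t)\le\frac19+\frac5{36}=\frac14$ for all $t\in[t_i,t_{i+1}]$. Lemma A.1(e) then gives $\delta(x^{i+1},t_{i+1})\le1/9$. So these bounds hold for every $i$.

**Movement.** The optimality condition of $x(t)$ says that, for all $y\in\mathcal F_p$,

$$\big\langle tc+K(x(t)-x^0),\,y-x(t)\big\rangle=\sum_jy_j/x_j(t)-n.\tag{14}$$

Let $w(t)$ minimize $t\langle c,x\rangle+\frac K2\|x-x^0\|^2$ over $\mathcal F_p$. Then, for all $y\in\mathcal F_p$,

$$\big\langle tc+K(w(t)-x^0),\,y-w(t)\big\rangle\ge0.\tag{15}$$

Add (14) at $y=w(t)$ to (15) at $y=x(t)$. This gives $K\|x(t)-w(t)\|^2\le n$. By Lemma A.1(e), also $\sqrt K\|x^i-x(t_i)\|\le1/8$. Hence

$$\|x^i-w(t_i)\|\le2\sqrt{n/K}=\theta D/4.$$

For $t<t'$ we have $\langle c,w(t')\rangle\le\langle c,w(t)\rangle$. So (15) gives $\langle w(t)-x^0,w(t')-w(t)\rangle\ge0$, that is,

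$$\|w(t')-w(t)\|^2\le\|w(t')-x^0\|^2-\|w(t)-x^0\|^2.$$

The squared increments of $w$ therefore sum to at most $D^2$. Each jump of $\theta D$ in the iterates forces a jump of at least $\theta D/2$ in $w$. Thus $N_\theta\le4/\theta^2$.

**Iterations.** By Lemma A.1(d), it suffices to reach $\bar t=2\nu/(\varepsilon\Delta)$.

For $t\in[t_i,t_{i+1}]$, Lemma A.1(e) gives $\|x(t)-x^i\|_{x^i}\le1/3$. Lemma A.1(a) then gives $\sigma(t)\ge\frac23\|c\|^*_{x^i}$. So each iteration contributes at least $5/54$ to $\int\sigma\,dt$, and it remains to bound this integral on $[0,\bar t]$.

Lemma A.1(a) gives $\sigma\le\Delta$, so the interval $[0,1/\Delta]$ contributes at most one. For the rest, (5) and Cauchy–Schwarz give, as in [17],

$$\Big(\int_{1/\Delta}^{\bar t}\sigma\,dt\Big)^2\le\log\frac{2\nu}\varepsilon\cdot\big(F_\theta(x(\bar t))-F_\theta(x(0))\big).$$

By (14) with $y=x(0)$, every ratio $x_j(0)/x_j(\bar t)$ is at most $n+\bar t\Delta+KD^2\le3\nu/\varepsilon$. Consequently

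$$F_\theta(x(\bar t))-F_\theta(x(0))\le n\log\frac{3\nu}\varepsilon+\frac{32n}{\theta^2}.$$

Since $\log(3\nu/\varepsilon)=O(T)$, the integral is $O(\sqrt n\,T+\sqrt{nT}/\theta)$. ∎
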